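\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\ensuremath{\text{\normalfont\scshape Waste}^{*}}}
\newcommand{\Lazy}{{\normalfont\scshape Lazy}}
\newcommand{\TwoCaps}{{\normalfont\scshape TwoCaps}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax checkpointing with a fault predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how a fault predictor should be used when only its recall, its precision and the platform MTBF $\mu$ are known. Faults and predictions occur at arbitrary dates, which do not depend on the random choices of the strategy. Faults may interrupt checkpoints but not downtimes or recoveries, and they cancel pending predictions. For every recall and precision in $(0,1)$ and every window length, we show that a lazy randomized strategy with four parameters is exactly minimax, and that no lead time beyond one checkpoint duration improves its guarantee. For exact-date predictions and $\mu$ above an explicit threshold, we give a formula for the minimax waste with an explicit error, which is $O(\mu^{-5/2})$ when the other parameters are fixed. It shows that, for large $\mu$, neither always trusting nor ignoring the predictor is minimax. We also determine the leading gain from exact-date predictors in a regime of low precision, and the first two terms of the minimax waste for windows of fixed length.
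\end{abstract}

\section{Introduction}

In this paper, we study checkpointing with a fault predictor when nothing is known about the law of the events. Consider a platform with mean time between faults (MTBF) $\mu$, on which a checkpoint lasts $C$, a downtime $D$ and a recovery $R$. Without a predictor, the period $\sqrt{2\mu C}$ of Young~\cite{young} and Daly~\cite{daly} wastes a fraction of about $\sqrt{2C/\mu}$ of the time. Aupy, Robert, Vivien and Zaidouni~\cite{arvz} add a predictor of recall $r$ and precision $p$, and trust each prediction with some probability $q$. They find that the best $q$ is $0$ or $1$. With exact dates and $q=1$, their period is $\sqrt{2\mu C/(1-r)}$ and their estimate of the waste is
\begin{equation}\label{eq.source}
\sqrt{\frac{2(1-r)C}{\mu}}+\frac{D+R+rC/p}{\mu}.
\end{equation}

This formula involves only $\mu$, $r$ and $p$, but its derivation also needs faults to fall at random within the period. If every unpredicted fault strikes just before a checkpoint completes, the leading term is multiplied by $3/2$. So what is the smallest waste that the three numbers guarantee by themselves? Does the strategy that achieves it still trust the predictor always or never? And would it benefit from earlier predictions?

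We answer these questions for $0<r,p<1$ in the model of Section~\ref{sec.framework}, which accounts for lost time exactly. Our contributions are as follows.
(i) For every window length, a lazy strategy with four parameters is exactly minimax. It needs a lead time of only $C$, and longer lead times do not improve the guarantee.
(ii) For exact dates and $\mu-D-R\ge(9-8r)C/p^2$, the minimax waste is
\[
\frac{D+R+rC/p+w\mu'}{\mu},\quad\text{where}\quad
\mu'=\mu-D-R-\frac{rC}{p^2},\quad w+(1-w)\ln(1-w)=\frac{(1-r)C}{\mu'},
\]
up to an explicit error, which is $O(\mu^{-5/2})$ when the other parameters are fixed.
(iii) On the runs used for the lower bound, the strategy behind this formula trusts each prediction with probability $1-C/(pT)$, where $T$ is its mean regular period. For large $\mu$, always trusting and never trusting are both strictly worse.
(iv) For exact dates and $C/\mu\ll p\ll\sqrt{C/\mu}$, where~\cite{arvz} would discard the predictor, the guaranteed waste is lower than Young's by $(1+o(1))\,rp/2$.
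(v) For windows of fixed length, we compute the minimax waste up to $O(\mu^{-5/4})$.

Section~\ref{sec.framework} sets up the model, and Section~\ref{sec.lazy} proves~(i). Exact dates are treated in Section~\ref{sec.exact}, and windows in Section~\ref{sec.window}. Section~\ref{sec.numbers} gives numerical values, Section~\ref{sec.related} discusses earlier work, and Section~\ref{sec.conclusion} concludes.

\section{Framework}\label{sec.framework}

\subsection{Checkpointing strategy}

Each fault is followed by a downtime and a recovery, during which no event occurs. A \emph{run} extends from the end of a recovery to the next fault, and dates are measured from the start of the current run. A checkpoint succeeds if it completes no later than the fault. Suppose that a run has length $x$ and contains $j$ successful checkpoints, the last of which completes at date $t_j$ (with $t_0=0$). The work saved is $t_j-jC$, so the \emph{loss} of the run is $jC+x-t_j$.

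Strategies may be randomized and may remember all previous runs. They need not be periodic.

\subsection{Fault predictor}

A prediction is a window $[s,s+I]$, where $I\ge0$ is fixed. The case $I=0$ is that of exact dates. Formally, a run is a pair $(S,x)$, where $x>0$ and $S\subset(0,\infty)$ is the locally finite set of dates at which windows open as long as no fault has struck. With \emph{lead time} $L\in[C,\infty]$, the strategy knows $S\cap(0,t+L]$ at date $t$. It is never told $x$ in advance.

The fault cancels all pending predictions, and those whose window has not yet opened are not counted. The run thus contains $n(x)=|S\cap(0,x]|$ predictions. Its fault is \emph{predicted} if $x\in S+[0,I]$. In that case one prediction is a true positive. All other predictions are false positives.

\subsection{Fault rates and guaranteed waste}

A \emph{trace} is an infinite sequence of runs, fixed independently of the random choices of the strategy. Let $m=\mu-D-R>0$. A trace has MTBF $\mu$, recall $r$ and precision $p$ if, in the limit of many runs:
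\begin{itemize}
\item the average length of a run is $m$;
\item the fraction of faults that are predicted is $r$;
\item the average number of predictions per run is $r/p$.
\end{itemize}
We assume $0<r,p<1$ throughout. The waste of a strategy on such a trace is $(D+R+\Lambda)/\mu$, where $\Lambda$ is the upper limit of the average expected loss per run. The \emph{guarantee} of a strategy is the supremum of its waste over these traces. The \emph{minimax waste} $\W$ is the infimum of the guarantees of all strategies.

From now on, the time unit is chosen so that $C=1$. We restore $C$ in the statements of Theorems~\ref{th.exact}, \ref{th.low} and~\ref{th.window} and in the comments on them.

\section{Reduction to lazy strategies}\label{sec.lazy}

\subsection{Computing the loss}

A \emph{schedule} is a nondecreasing function $y$ with $y(0)=0$. We think of $y(t)$ as the expected number of checkpoints completed by date $t$. Let $\theta(z)=\inf\{t\ge0:y(t)\ge z\}$, so that $\theta(z)=0$ for $z\le0$. At date $t$, the \emph{exposure} of an earlier instant $s$ is $f(s)=(1-y(t)+y(s))^+$. We set
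\begin{equation}\label{eq.loss}
A(t)=\int_0^t f(s)\dd s=t-\int_{y(t)-1}^{y(t)}\theta(z)\dd z,
\qquad \Loss_y(t)=y(t)+A(t).
\end{equation}
The two expressions of $A$ agree by Fubini's theorem. Note that $\Loss_y(t)$ is convex in $y$.

\begin{lemma}\label{lem.round}
Fix $S$.
\emph{(a)} If a strategy completes on average $y(t)$ checkpoints by date $t$ in the absence of faults, then its expected loss on $(S,x)$ is at least $\Loss_y(x)$.
\emph{(b)} Every schedule $y$ can be executed so that the expected loss is at most $\Loss_y(x)$ for all $x$. If $y(t)$ depends only on $S\cap(0,t]$, a lead time of one checkpoint duration suffices.
\end{lemma}

\begin{proof}
(a) The time since the last checkpoint is the measure of the set of $s\le x$ such that no checkpoint completes in $(s,x]$. By Markov's inequality, this event has probability at least $1-y(x)+y(s)$.

(b) Draw $\xi$ uniformly in $(0,1)$, and plan completions at the dates $t_j=\theta(\xi+j-1)$, $j\ge1$. Skip any that comes less than one time unit after the previously executed one, or after the start of the run.

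If $t_j\le x$, the work saved is at least $t_j-j$. This is clear if checkpoint $j$ is executed. If it is skipped because of checkpoint $i<j$ (possibly $i=0$), then $t_i-i\ge t_j-j$. Take $j=|\{k\ge0:\xi+k\le y(x)\}|$. Its mean is $y(x)$, and $\xi+j-1$ is uniform on $[y(x)-1,y(x)]$. Hence $j+x-t_j$ has mean $\Loss_y(x)$. Finally, since $S$ is locally finite, the decision to complete a checkpoint at date $t$ depends only on $\xi$ and $S\cap(0,t]$.
\end{proof}

We will also need to read a bound on the loss in terms of $\theta$.

\begin{lemma}\label{lem.level}
If $\Loss_y(t)\le at+c$ for $0<t\le X$, then
$(1-a)\theta(z)\le c-z+\int_{z-1}^z\theta$ for $0<z\le y(X)$.
\end{lemma}

\begin{proof}
Let $t=\theta(z)$. If $t=0$, then $z\le y(0^+)\le c$. Otherwise, consider the convex function $v\mapsto v+\int_0^t(1-v+y(s))^+\dd s$. By taking limits, it is at most $at+c$ at $v=y(t^-)$ and at $v=y(t^+)$ (use $y(X)$ if $t=X$). The same bound holds at the intermediate point $z$, where the function equals $z+t-\int_{z-1}^z\theta$.
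\end{proof}

\subsection{Waste minimization}

Given four real \emph{prices} $(a,b,c_P,c_N)$, the \emph{budget} of the run $(S,x)$ is
\[
ax+b\,n(x)+\begin{cases}c_P&\text{if its fault is predicted,}\\ c_N&\text{otherwise.}\end{cases}
\]
The prices are \emph{valid} if, for every $S$, some schedule keeps $\Loss_y(x)$ within the budget for all $x>0$. The average budget of a trace is
\[
\Val=am+br/p+rc_P+(1-r)c_N .
\]
For valid prices, strategy \Lazy{} checkpoints as little as the budget allows. In each run it executes the schedule
\[
y(t)=\inf\{\tilde y(t):\ \tilde y\text{ is a schedule that respects the budget on }(0,t]\}.
\]

\begin{theorem}\label{th.lazy}
For every $I\ge0$ and every lead time $L\in[C,\infty]$, we have $\W=(D+R+\min\Val)/\mu$, where the minimum is over valid prices. With minimizing prices, \Lazy{} has guarantee $\W$ and needs only the lead time $C$.
\end{theorem}

\begin{proof}
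\emph{Upper bound.} The function $y$ of \Lazy{} is nondecreasing, and $y(t)$ depends only on $S\cap(0,t]$. If $\tilde y$ respects the budget on $(0,t]$, then $y\le\tilde y$ on that interval. Therefore
\[
\tilde y(t)+\int_0^t(1-\tilde y(t)+y(s))^+\dd s\le\Loss_{\tilde y}(t),
\]
and the right-hand side is within the budget. Letting $\tilde y(t)$ decrease to $y(t)$ shows that $y$ respects the budget. By Lemma~\ref{lem.round}(b), the guarantee of \Lazy{} is at most $(D+R+\Val)/\mu$.

\emph{Lower bound.} Let $\mathcal Y$ be the set of families $(y_S)$ of schedules with $y_S(t)\le t$. It is convex, and compact for pointwise convergence. For each run, $\Loss_{y_S}(x)$ is convex on $\mathcal Y$. It is also continuous: exposures are monotone with values in $[0,1]$, so Riemann sums approximate $A$ uniformly. Let $\Pi$ be the convex set of finitely supported laws on runs with the three required means, and let
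\[
\Lambda^*=\sup_{\pi\in\Pi}\ \min_{\mathcal Y}\ \mathbb E_\pi\Loss_{y_S}(x).
\]
Draw the runs independently from some $\pi\in\Pi$. Almost surely, the trace has the required averages. By Lemma~\ref{lem.round}(a), any strategy, even with $L=\infty$, has expected loss at least $\min_{\mathcal Y}\mathbb E_\pi\Loss$ in each run. Losses are bounded, so Fatou's lemma gives a trace on which $\Lambda$ is at least this value. Hence $\W\ge(D+R+\Lambda^*)/\mu$.

It remains to find valid prices with $\Val\le\Lambda^*$. By Fan's theorem~\cite{fan}, min and sup commute for a function that is convex and continuous on a compact convex set, and concave in its other variable. So some $y^*\in\mathcal Y$ satisfies $\mathbb E_\pi\Loss_{y^*}\le\Lambda^*$ for all $\pi\in\Pi$.

Now let the three means vary, and consider the supremum of $\mathbb E_\pi\Loss_{y^*}$ over finitely supported laws with given means. This function is concave, and it is finite because $\Loss_{y^*}(x)\le2x$. The point $(m,r,r/p)$ is interior to its domain, since $m>0$, $0<r<1$ and $r/p>r$. A supporting affine function at this point defines four prices with $\Val\le\Lambda^*$. Applying it to laws concentrated on one run shows that these prices are valid.
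\end{proof}

\subsection{Lower bounds on the prices}

For $\kappa,x>0$, define
\[
\alpha(\kappa)=1-\frac{1-e^{-\kappa}}{\kappa},\qquad
\ell(x)=\inf_{\kappa>0}\Big(\alpha(\kappa)x+\frac1\kappa\Big)\le x .
\]
The function $\alpha$ increases from $0$ to $1$, and $\ell$ is concave. For $x>1$, differentiation shows that the infimum is attained when $1-(1+\kappa)e^{-\kappa}=1/x$. With $w=1-e^{-\kappa}$, this gives
\begin{equation}\label{eq.ell}
\ell(x)=wx,\qquad w+(1-w)\ln(1-w)=1/x .
\end{equation}
Since $\alpha(\kappa)=\kappa/2-\kappa^2/6+O(\kappa^3)$, we have, as $x\to\infty$,
\begin{equation}\label{eq.ellexp}
\ell(x)=\sqrt{2x}-\tfrac13+O(x^{-1/2}),\qquad \ell'(x)=\alpha(\kappa)\sim(2x)^{-1/2}.
\end{equation}

\begin{lemma}[Runs without predictions]\label{lem.N}
If a schedule satisfies $\Loss_y(t)\le at+c_N$ for all $t>0$, then $ax+c_N\ge\ell(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
Clearly $a,c_N\ge0$, and the claim is trivial if $a\ge1$. By continuity, we may assume $a>0$, so that $a=\alpha(\kappa)$ for some $\kappa$. The schedule is unbounded, since otherwise $A(t)/t\to1$. Multiply the inequality of Lemma~\ref{lem.level} by $e^{-\kappa z}$ and integrate over $[0,H]$. As
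\[
\int_0^He^{-\kappa z}\int_{z-1}^z\theta(v)\dd v\dd z\le\frac{1-e^{-\kappa}}{\kappa}\int_0^He^{-\kappa v}\theta(v)\dd v,
\]
the terms in $\theta$ drop out, and $\int_0^He^{-\kappa z}(c_N-z)\dd z\ge0$. Letting $H\to\infty$ gives $c_N\ge1/\kappa$.
\end{proof}

Consequently, if valid prices satisfy $am_P+b/p+c_P\ge\Gamma$ for some $m_P<m/r$, then
\begin{equation}\label{eq.mix}
\Val\ge r\Gamma+(1-r)\,\ell\Big(\frac{m-rm_P}{1-r}\Big).
\end{equation}

\begin{lemma}[Runs with evenly spaced predictions]\label{lem.P}
Let $k\ge1$ be an integer, and let $m_k=\frac{2}{p^2k(k+1)}$. All valid prices satisfy $am_k+b/p+c_P\ge m_k\big(1-(1-p)^k\big)$.
\end{lemma}

\begin{proof}
Let $S$ consist of the positive multiples of $s=pm_k$, let $y$ respect the budget, and let $q_i=y(is)-y((i-1)s)$. For a fault at date $is$, we get
\[
\sum_{l\le i}q_l+s\sum_{j=1}^{\min(i,k)}(1-q_i-\dots-q_{i-j+1})\le(as+b)i+c_P .
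\]
Average over $i\ge1$ with weights $p(1-p)^{i-1}$. The right-hand side becomes $am_k+b/p+c_P$. On the left, the coefficient of $q_l$ is at least $(1-p)^{l-1}\big(1-ps\,k(k+1)/2\big)=0$, and the constant term is $s\big(1-(1-p)^k\big)/p$.
\end{proof}

\section{Predictor with exact dates}\label{sec.exact}

In this section $I=0$. We describe an explicit strategy that almost meets the bound~\eqref{eq.mix} for $k=1$.

\subsection{Description of the strategy}\label{sec.strategy}

Strategy \TwoCaps{} has two parameters $\kappa,\beta>0$. Let $a=\alpha(\kappa)$ and $c=\beta^2/a$. Besides $A$, we monitor three functions of the current exposures:
\[
\tau=|\{s\in[0,t]:f(s)>0\}|,\qquad Z=\int_0^t\big(1-e^{-\kappa f(s)}\big)\dd s,\qquad \Psi=A-Z/\kappa\ge0 .
\]
We follow the path $(t,y)$, traversing each jump of $y$ at fixed $t$. Direct differentiation gives
\begin{equation}\label{eq.dyn}
\dd A=\dd t-\tau\dd y,\qquad \dd Z=\kappa(1-a)\dd t-\kappa(\tau-Z)\dd y,\qquad \dd\Psi=a\dd t-Z\dd y .
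\end{equation}
The schedule is built from two modes, and is executed as in Lemma~\ref{lem.round}(b).

\medskip\noindent
\textbf{Regular:} Keep $y$ constant while $Z<1$. Once $Z=1$, increase $y$ according to $(1-a)\dd t=(\tau-1)\dd y$.

\noindent
\textbf{Proactive:} At each predicted date, raise $y$ by the least amount that ensures $A\le c$.

\medskip
The regular rule is the linear delay equation $(1-a)\theta'(z)=\theta(z)-\theta(z-1)-1$, which can be solved one unit interval at a time. It gives $\dd Z=\kappa(Z-1)\dd y$, so $Z$ remains equal to $1$. Then $\tau\ge1/(1-e^{-\kappa})>1$, so $\theta'$ is bounded below by a positive constant and the schedule is well defined. Jumps of $y$ can only decrease $Z$, hence $Z\le1$ at all times.

\subsection{Computing the waste}

\begin{proposition}\label{prop.twocaps}
If $a\le1/4$ and $\beta\le1/4$, then \TwoCaps{} respects the budget with prices
\[
(a,b,c_P,c_N)=\big(a,\ 1-2\beta,\ \beta^2/a,\ 1/\kappa+1.4\beta^3\big).
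\]
\end{proposition}

\begin{proof}
The inequality $u/(1-e^{-u})\ge1+u/2$ gives
\begin{equation}\label{eq.kappa}
\kappa\le\frac{2a}{1-a}\le\frac{8a}{3}\le\frac23 .
\end{equation}
Define the \emph{balance} $B=at+(1-2\beta)n-y$, where $n$ counts the predictions already treated. By~\eqref{eq.dyn}, $B-\Psi$ is constant between predictions. We will show that at date $0$, and just after each prediction, the state is of one of two types:
\begin{itemize}
\item \emph{rich}: $B\ge\beta^2$;
\item \emph{poor}: for some $\varphi\in(0,2\beta]$, all exposures are at most $\varphi$, and $B\ge(\varphi-\beta)^2/\varphi$.
\end{itemize}
At these moments $A\le c$ by construction. The initial state is poor, with $\varphi=\beta$.

\medskip\noindent
\textbf{(1) The invariant implies the result.}
We have $\Psi=\int\chi(f(s))\dd s$, where $\chi(f)=f-(1-e^{-\kappa f})/\kappa$ satisfies $\chi(f)\le af$ and $\chi(f)\le\kappa f^2/2$ on $[0,1]$. In a rich state, $\Psi\le ac=\beta^2\le B$. In a poor state, $\Psi\le\kappa\varphi c/2\le\frac43\beta^2\varphi$, so
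\[
B-\Psi\ge\big(1-\tfrac43\beta^2\big)\varphi+\frac{\beta^2}{\varphi}-2\beta
\ge2\beta\Big(\sqrt{1-\tfrac43\beta^2}-1\Big)\ge-1.4\beta^3 .
\]
Thus $B\ge0$ in both types of state, and
\begin{equation}\label{eq.BPsi}
B-\Psi\ge-1.4\beta^3\quad\text{until the next prediction.}
\end{equation}
Now $\Loss_y=at+bn+A-B$. At a predicted date, $A-B\le c$. At any other date, $A-B=Z/\kappa+\Psi-B\le1/\kappa+1.4\beta^3$. These are the required bounds.

\medskip\noindent
\textbf{(2) A trial jump.}
Assume that the invariant holds at some moment, which we take as the origin of time. Let the next predicted date be $g$. For $0\le s\le g$, let $B(s)$ be the balance before that prediction is treated. Let $t_0\le g$ be the time for which $y$ stays constant, and set
\[
\eta=2\beta+\beta^2,\qquad \rho=a(g-t_0),\qquad
\sigma=\begin{cases}at_0+\beta^2&\text{if the state at the origin is rich,}\\ at_0&\text{otherwise.}\end{cases}
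\]
In both cases $B(0)+at_0\ge\sigma$.

Consider the \emph{trial jump} at date $g$ that would leave a balance of exactly $\beta^2$. Its size is $B(g)+1-\eta$, which is positive by~\eqref{eq.BPsi}. If it achieves $A\le c$, the actual jump is no larger and the new state is rich.

After the trial jump, an instant $s\in[0,g)$ has exposure $(\eta-B(s)-a(g-s))^+$. On $[0,t_0)$ this is the constant
\[
h=(\eta-B(0)-ag)^+\le(\eta-\sigma-\rho)^+ .
\]
An older instant, of exposure $f$ at the origin, now has exposure at most $(f+h-1)^+\le fh$. So older instants contribute at most $ch$ to $A$. If the state at the origin is poor, they contribute nothing, because
\[
\varphi+\eta-B(0)\le\eta+2\beta-\beta^2/\varphi\le\tfrac72\beta+\beta^2<1 .
\]
In both cases, the instants before $t_0$ contribute at most $\sigma h$ to $aA$. The same bound holds after any larger jump, with $h$ replaced by the resulting exposure on $[0,t_0)$.

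\medskip\noindent
\textbf{(3) Short gaps: $t_0=g$.}
Suppose that the new state is not rich. Then the actual jump exceeds the trial jump, and it yields $A=c$ exactly. Write its size as $1-\varphi'$, so that $\varphi'>0$ is the largest new exposure. By step~(2), $\beta^2=aA\le\sigma\varphi'$. The new balance is
\[
B(0)+ag-2\beta+\varphi'\ge\sigma-2\beta+\varphi'\ge(\varphi'-\beta)^2/\varphi' .
\]
It is also less than $\beta^2$, which forces $\varphi'\le2\beta$. The new state is poor.

\medskip\noindent
\textbf{(4) Long gaps: $t_0<g$.}
At the origin $Z\le\kappa c$, and $Z$ then grows at rate $\kappa(1-a)$ until it reaches $1$. With~\eqref{eq.kappa}, this gives
\[
at_0\ge\frac{a}{\kappa(1-a)}-\frac{\beta^2}{1-a}\ge\frac12-\frac1{12}=\frac5{12}.
\]
Hence $\sigma\ge5/12$ and $\Psi(t_0)\ge5/12$.

We claim that $\Psi\ge17/72$ on $[t_0,g]$. On this interval $Z=1$ and $\mathrm d\Psi/\mathrm dy=(a\tau-1)/(1-a)$, so $\Psi$ can decrease only when $\tau\le1/a$. At such a moment, Jensen's inequality gives
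\[
1=Z\le\tau\big(1-e^{-\kappa A/\tau}\big)\le\big(1-e^{-\kappa aA}\big)/a .
\]
Thus $\kappa aA\ge\lambda$, where $\lambda=-\ln(1-a)$. We have $\lambda/a\ge1+\lambda/2$. Moreover $1-a=e^{-\kappa/2}\frac{\sinh(\kappa/2)}{\kappa/2}\le e^{-\kappa/2+\kappa^2/24}$. Therefore
\[
\Psi\ge\frac{\lambda/a-1}{\kappa}\ge\frac{\lambda}{2\kappa}\ge\frac14-\frac{\kappa}{48}\ge\frac{17}{72},
\]
which proves the claim.

By~\eqref{eq.BPsi}, on $[t_0,g]$ we get $B\ge17/72-1.4/64>0.21>\eta-\sqrt2\beta$. After the trial jump, an instant $s\in[t_0,g)$ thus has exposure at most $(\sqrt2\beta-a(g-s))^+$. Adding the contribution found in step~(2), we obtain
\[
aA\le\sigma(\eta-\sigma-\rho)^++\min\big(\beta^2,\sqrt2\beta\rho\big).
\]
If $\sigma+\rho\ge\eta$, this is at most $\beta^2$. Otherwise, since $\sigma>\sqrt2\beta$, it is at most
\[
\sigma(\eta-\sigma)=\beta^2-(\sigma-\beta)^2+\beta^2\sigma\le\beta^2 .
\]
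The last step uses $(\sigma/\beta-1)^2\ge(4\sigma-1)^2\ge\sigma$, which holds for $\sigma\ge5/12$. So the trial jump achieves $A\le c$, and the new state is rich.
\end{proof}

\subsection{Waste minimization}

\begin{theorem}\label{th.exact}
Let $I=0$ and $\mu-D-R\ge(9-8r)C/p^2$. Set $\mu'=\mu-D-R-rC/p^2$, and define $w\in(0,1)$ by $w+(1-w)\ln(1-w)=(1-r)C/\mu'$. Let $\kappa=-\ln(1-w)$, $\beta=\alpha(\kappa)/p$ and
\[
F=\frac{D+R+rC/p+w\mu'}{\mu}.
\]
Then $\beta\le1/4$, and
\[
F\le\W\le F+1.4\,(1-r)\,\beta^3\,\frac C\mu .
\]
The upper bound is guaranteed by \TwoCaps{} with parameters $\kappa$ and $\beta$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem.P} with $k=1$ gives~\eqref{eq.mix} with $m_P=1/p^2$ and $\Gamma=1/p$. By~\eqref{eq.ell}, this reads $\Val\ge r/p+w\mu'$, and Theorem~\ref{th.lazy} yields $\W\ge F$.

Next we check that $\beta\le1/4$. The function $G(u)=1-(1+u)e^{-u}=\int_0^uve^{-v}\dd v$ is increasing, and $G(\kappa)=(1-r)/\mu'\le p^2/9$ by hypothesis. Let $u$ satisfy $\alpha(u)=p/4$, so that $u\le2/3$ by~\eqref{eq.kappa}. Jensen's inequality and Hoeffding's lemma give, respectively,
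\[
G(u)\ge\frac{u^2}{2}e^{-2u/3},\qquad
\alpha(u)=\frac u2\int_0^12(1-v)e^{-uv}\dd v\le\frac u2e^{-u/3+u^2/8}.
\]
Hence $G(u)\ge2\alpha(u)^2e^{-1/9}\ge p^2/9$. Therefore $\kappa\le u$, and $a\le\beta\le1/4$.

Proposition~\ref{prop.twocaps} now applies, with $b=1-2a/p$ and $c_P=a/p^2$. Its prices have value
\[
\Val=\frac rp+a\mu'+\frac{1-r}{\kappa}+1.4(1-r)\beta^3 .
\]
Since $\kappa$ attains the infimum in $\ell(\mu'/(1-r))$, the two middle terms add up to $w\mu'$.
\end{proof}

When the other parameters are fixed, $\beta=O(\mu^{-1/2})$, so the two bounds differ by $O(\mu^{-5/2})$. In the absence of predictions, $at-y=\Psi$ stays bounded. The mean regular period of \TwoCaps{} is therefore $T=C/a$, which is asymptotic to $\sqrt{2\mu'C/(1-r)}$.

The lower bound uses predictions spaced $C/p$ apart. On such a run, \TwoCaps{} takes no regular checkpoint, and each jump leaves an exposure of $\beta$ on the last gap and none before. It thus trusts each prediction with probability
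\[
q=1-\beta=1-\frac{C}{pT}\in(0,1).
\]

We say that a strategy \emph{always trusts} the predictor if it completes a checkpoint at every predicted date that comes at least $C$ after the previous one and after the start of the run.

\begin{corollary}
Let $I=0$, and fix $r,p,C,D,R$. For $\mu$ large enough, no strategy that always trusts the predictor, and no strategy that ignores it, has guarantee $\W$.
\end{corollary}

\begin{proof}
Apply the lower-bound argument of Theorem~\ref{th.lazy} to runs without predictions, constraining only their mean length $x$. With Lemma~\ref{lem.N}, it gives laws of mean $x$ on which every strategy loses at least $\ell(x)-\varepsilon$, for any $\varepsilon>0$.

Adding predictions to such runs does not affect a strategy that ignores them. Its worst-case loss per run is thus at least $\ell(m)\sim\sqrt{2m}$, whereas that of \TwoCaps{} is asymptotic to $\sqrt{2(1-r)m}$.

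Against a strategy that always trusts, give weight $r$ to runs with $S=\{1,2,\dots\}$ and an integer length of mean $1/p$. These runs are entirely lost. The worst-case loss is therefore at least $r/p+(1-r)\ell\big(\frac{m-r/p}{1-r}\big)$. Since $p<1$, Equation~\eqref{eq.ellexp} shows that this exceeds $r/p+w\mu'$ by an amount of order $\mu^{-1/2}$, while $\beta^3=O(\mu^{-3/2})$.
\end{proof}

\subsection{Predictors of low precision}

When $p\ll\sqrt{C/\mu}$, the estimate~\eqref{eq.source} exceeds Young's waste. Such a predictor still improves the guarantee.

\begin{theorem}\label{th.low}
Let $I=0$, and fix $r,C,D,R$. If $\mu\to\infty$ with $p\mu\to\infty$ and $p^2\mu\to0$, then
\[
\W=\sqrt{\frac{2C}{\mu}}-(1+o(1))\,\frac{rp}{2}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take two caps $0<c<\bar c$, and let $\Delta=\bar c-c$. Keep $y$ constant while $A<\bar c$, then maintain $A=\bar c$ through $\dd t=\tau\dd y$. At each predicted date, raise $y$ by the least amount that ensures $A\le c$.

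The nonnegative quantities $\Phi=\frac12\int_0^tf(s)^2\dd s$ and $Q=2\int_0^t(t-s)f(s)\dd s$ satisfy
\[
\dd\Phi=\tfrac12\dd t-A\dd y,\qquad \dd Q=2A\dd t-\tau^2\dd y .
\]
Whenever $y$ increases we have $c\le A\le\bar c$, hence $(\tau-2A)^2+4(A-c)(\bar c-A)\ge0$. Expanding this inequality and using~\eqref{eq.dyn}, we get
\[
4c\bar c\dd y\le\big(\tau^2-4A\tau+4(c+\bar c)A\big)\dd y
=2(c+\bar c-A)\dd t+\dd\big(2A^2-Q-4(c+\bar c)\Phi\big).
\]
Below $\bar c$, the quantity $A$ grows at unit speed, and predictions never bring it below $c$. So $\int(\bar c-A)\dd t\le(\bar c^2+n\Delta^2)/2$, and
\[
y\le\frac{t}{2\bar c}+\frac{n\Delta^2}{4c\bar c}+\frac{3\bar c}{4c}.
\]
Choose $\bar c=\sqrt{m/2}$ and $\Delta=pm=o(\bar c)$. Adding the caps on $A$, we obtain valid prices with
\[
\Val=\frac{m}{2\bar c}+\bar c-r\Delta+\frac{r\Delta^2}{4pc\bar c}+O(1)=\sqrt{2m}-(1+o(1))\frac{rpm}{2}.
\]

\emph{Lower bound.} Use Lemma~\ref{lem.P} with $k=\lfloor\sqrt{2/m}/p\rfloor$, which tends to infinity. Its right-hand side is at least $m_kpk-1=\sqrt{2m_k}\sqrt{k/(k+1)}-1$. Both $m_k$ and $m'=(m-rm_k)/(1-r)$ equal $m(1+O(1/k))$, and their weighted mean is $m$. Therefore $r\sqrt{2m_k}+(1-r)\sqrt{2m'}=\sqrt{2m}\,(1-O(k^{-2}))$. By~\eqref{eq.ellexp} and~\eqref{eq.mix},
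\[
\Val\ge\sqrt{2m}-(1+o(1))\frac{r\sqrt{2m}}{2k}-O(1)=\sqrt{2m}-(1+o(1))\frac{rpm}{2}.
\]
Theorem~\ref{th.lazy} concludes the proof, since $D+R=o(pm)$.
\end{proof}

\section{Predictor with a prediction window}\label{sec.window}

We now allow $I>0$. The fault may lie anywhere in its window. We first solve the problem inside one window, and then return to the whole execution.

\subsection{Loss within a window}

Let $U$ vanish on $(-\infty,0)$ and satisfy $U(z)=1+\int_{z-1}^zU$ for $z\ge0$. In particular, $U(z)=e^z$ on $[0,1]$. Let $V(z)=\int_0^zU$. For any constant $c$, the function $H=cU-V$ satisfies
\begin{equation}\label{eq.H}
H(z)=c-z+\int_{z-1}^zH\qquad(z\ge0).
\end{equation}

\begin{lemma}\label{lem.window}
For $Y\ge0$, let $c(Y)=(I+V(Y))/U(Y)$. Every schedule with $y(I)=Y$ satisfies $\sup_{[0,I]}\Loss_y\ge c(Y)$. Some schedule with $y(I)\le Y$ satisfies $\sup_{[0,I]}\Loss_y\le c(Y)$.
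\end{lemma}

\begin{proof}
Let $c=\sup_{[0,I]}\Loss_y$. By Lemma~\ref{lem.level} and~\eqref{eq.H}, we have $(\theta-H)^+(z)\le\int_0^z(\theta-H)^+$ on $(0,Y]$. Gronwall's lemma gives $\theta\le H$ there. The inequality $\Loss_y(I)\le c$ then yields $I\le c-Y+\int_{Y-1}^YH=H(Y)$, that is, $c\ge c(Y)$.

Conversely, take $c=c(Y)$, so that $H(Y)=I$. For $t\le I$, set $y(t)=\min\{z\ge0:H(z)\ge t\}\le Y$. Then $\theta\ge H$ on $(0,y(I)]$. Writing $z=y(t)$, we get $\Loss_y(t)\le z+H(z)-\int_{z-1}^zH=c$.
\end{proof}

\subsection{Waste minimization}

\begin{theorem}\label{th.window}
Fix $I,r,p,C,D,R$, and let
\[
K=\frac Cp+\min_{Y\ge0}\Big(\frac{1-p}{p}\,CY+\frac{I+C\,V(Y)}{U(Y)}\Big).
\]
As $\mu\to\infty$,
\[
\W=\sqrt{\frac{2(1-r)C}{\mu}}+\frac{D+R+rK-(1-r)C/3}{\mu}+O(\mu^{-5/4}).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Y$ attain the minimum. We add up three kinds of schedules:
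\begin{itemize}
\item a unit jump at the opening of each window;
\item within each window, the schedule of Lemma~\ref{lem.window};
\item the regular mode of Section~\ref{sec.strategy}, restarted from scratch at each opening.
\end{itemize}
When started from scratch, the regular mode has $y=at-\Psi\le at$ and $\Loss_y\le at+1/\kappa$, for any $\kappa$. Adding schedules can only decrease exposures, and a unit jump cancels the exposure of all earlier instants.

For an unpredicted fault, the regular mode thus bounds the loss by $ax+(1+Y)n+1/\kappa$. For a predicted fault, one window that contains it bounds the loss by $ax+(1+Y)(n-1)+1+c(Y)$. These prices have value $am+(1-r)/\kappa+rK$. With the best $\kappa$, we get
\begin{equation}\label{eq.winup}
\min\Val\le rK+(1-r)\,\ell\Big(\frac m{1-r}\Big).
\end{equation}

\emph{Lower bound.} Take valid prices, and recall that $a\ge0$. Cut time into cycles, each made of a gap of length $g>0$ followed by a window. Let $y$ respect the budget. Let $q_i$ and $Y_i$ be its increments over the gap and the window of cycle $i$. Let $E_i$ be the supremum of $\Loss_y$ over that window, minus the value of $y$ at the start of the cycle. Then
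\begin{equation}\label{eq.cycle}
\sum_{j<i}(q_j+Y_j)+E_i\le\big(a(g+I)+b\big)i+c_P .
\end{equation}
Lemma~\ref{lem.window} gives $E_i\ge q_i+c(Y_i)$, and a fault at the opening of the window gives $E_i\ge g(1-q_i)$. We deduce that
\[
pE_i+(1-p)(q_i+Y_i)\ge pK-K/g .
\]
Indeed, this is clear if $E_i\ge K$. Otherwise $q_i\ge1-K/g$, and the left-hand side is at least $q_i+pK-1$ by the definition of $K$.

Average~\eqref{eq.cycle} with weights $p(1-p)^{i-1}$. The left-hand side becomes $\sum_i(1-p)^{i-1}\big(pE_i+(1-p)(q_i+Y_i)\big)$. Hence~\eqref{eq.mix} holds with $m_P=(g+I)/p$ and $\Gamma=K-K/(pg)$. For $g=m^{1/4}$, it matches~\eqref{eq.winup} up to $O(m^{-1/4})$. The result follows from~\eqref{eq.ellexp} and Theorem~\ref{th.lazy}.
\end{proof}

The constant $K$ is elementary for short windows. By Lemma~\ref{lem.window} and the convexity of the loss, the function $Y\mapsto\min_{Y'\le Y}c(Y')$ is convex, and it can replace $c(Y)$ in the definition of $K$. Since $c(Y)=C+(I-C)e^{-Y}$ on $[0,1]$, we obtain
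\[
K=\begin{cases}
\dfrac Cp+I&\text{if } I\le\dfrac Cp,\\[2ex]
\dfrac{2C}{p}+\dfrac{(1-p)C}{p}\ln\dfrac{p(I-C)}{(1-p)C}&\text{if }\dfrac Cp\le I\le C+\dfrac{e(1-p)C}{p}.
\end{cases}
\]
In particular, $Y=0$ is a minimizer if and only if $I\le C/p$. To this order, checkpointing inside the window improves the guarantee exactly when $I>C/p$.

\section{Numerical results}\label{sec.numbers}

Table~\ref{tab} evaluates Theorem~\ref{th.exact} for the two predictors used in~\cite{arvz}, with $C=R=10$ min and $D=1$ min. The theorem applies from $\mu=44$ min for the first predictor, and from $\mu=224$ min for the second. The entries are values of formulas, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{c|c||c|c|c||c}
$(p,r)$ & $\mu$ (min) & $F$ & $\W-F$ at most & $q=1-\beta$ & Estimate~\eqref{eq.source}\\
\hline
$(0.82,\,0.85)$ & $1000$ & $0.0750$ & $10^{-7}$ & $0.966$ & $0.0761$\\
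$(0.82,\,0.85)$ & $125$ & $0.3064$ & $2\cdot10^{-5}$ & $0.895$ & $0.3258$\\
$(0.4,\,0.7)$ & $1000$ & $0.1028$ & $5\cdot10^{-6}$ & $0.900$ & $0.1060$\\
$(0.4,\,0.7)$ & $250$ & $0.2468$ & $2\cdot10^{-4}$ & $0.781$ & $0.2689$\\
\end{tabular}
\caption{Minimax waste with exact prediction dates.}\label{tab}
\end{table}

In all four cases, the waste guaranteed on every trace is below the estimate~\eqref{eq.source}. That estimate is deliberately conservative, so the last column should not be read as the measured waste of a periodic strategy.

\section{Related work}\label{sec.related}

The description of a predictor by its recall, precision and window, and the trust probability $q$, are taken from~\cite{arvz}. Bouguerra et al.~\cite{bouguerra} study a similar combination of periodic and proactive actions. The closest results are two sequels of~\cite{arvz}. In~\cite{arvz2}, trust may depend on the position within the period, and the best rule is to trust the predictions that fall at least $C/p$ after its start. This is a fraction $1-C/(pT)$ of them, the same expression as our $q$. In~\cite{arvz3}, the analysis of windows is refined. Both sequels optimize first-order expressions over periodic strategies, with events independent of the checkpoints. Both also set aside lead times longer than one checkpoint. Theorem~\ref{th.lazy} justifies this choice for worst-case guarantees, though not for any particular law of events.

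Without a predictor, minimax schedules go back to the inspection problems of Derman~\cite{derman} and Keller~\cite{keller}. Ozaki et al.~\cite{ozaki} develop min-max checkpoint placement for an unknown failure law. Oliner, Rudolph and Sahoo~\cite{oliner} use a different criterion, the competitive ratio. Diamond~\cite{diamond} solves a minimax inspection game on a finite interval by randomizing over a one-parameter family of schedules. Our regular mode and Lemma~\ref{lem.window} use the same equalizing idea.

Two other tools are standard. Rounding a fractional schedule with one uniform number is common in online algorithms~\cite{bn}, and Hsu and Tseng~\cite{hsu} use it to schedule information updates. The duality between moment constraints and majorants is classical since Scarf~\cite{scarf}. To our knowledge, the reduction of Theorem~\ref{th.lazy}, the strategy \TwoCaps{}, and the values in Theorems~\ref{th.exact}--\ref{th.window} have not appeared in the literature.

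\section{Conclusion}\label{sec.conclusion}

We have studied the waste that can be guaranteed from the MTBF, the recall and the precision alone. In our model, the main findings are:\\
$\bullet$ A lazy strategy that draws one random number per run is exactly minimax, for any window length, and earlier predictions do not improve its guarantee;\\
$\bullet$ With exact dates and $\mu-D-R\ge(9-8r)C/p^2$, the minimax waste lies within $1.4(1-r)\beta^3C/\mu$ of the explicit value $F$;\\
$\bullet$ With exact dates and large $\mu$, the always-or-never rule is not minimax, although for fixed $p$ always trusting is correct to second order;\\
$\bullet$ For fixed windows and large $\mu$, each predicted fault costs $K$, and checkpoints inside the window lower this cost exactly when $I>C/p$.

Theorem~\ref{th.lazy} holds for all parameters, but we do not have a sharp explicit value everywhere. The main open cases are a precision of order $\sqrt{C/\mu}$ below the threshold of Theorem~\ref{th.exact}, and windows whose length grows with $\mu$.

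\end{document}
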